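# Exact Reachability for Mass-Action Fluid Models with Unknown Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluid models describe large populations of interacting agents by ordinary differential equations (ODEs). Tschaikowski over-approximates their reachable sets under uncertain rates by decoupling one agent from the population. We ask which problem this decoupling solves exactly, and answer the question for mass-action models in which each reaction has its own parameter interval. Split the population into any number of classes of any sizes. Let each reaction mix the classes in an arbitrary time-varying way, keeping the contact rates of every class within the given interval. We prove that the two-sided form of the decoupling gives exactly the closure of the set of class trajectories. For a fixed model and horizon, $N$ classes suffice to approximate any trajectory in it with error $O(N^{-2})$, and this rate is optimal. When reaction orders and rate-scaled horizons are bounded, the bounds can be computed to accuracy $\xi$ in time polynomial in the model size and $1/\xi$. For every fixed number of classes, the same task is NP-hard. Finally, we determine the worst-case class prevalence of the SIRS model in the limit of slow waning and small uncertainty.

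## I. Introduction

Fluid models are used in chemistry, epidemiology and performance evaluation. Their parameters are rarely known precisely, so verification requires bounds on all trajectories that the uncertainty permits. Tschaikowski [1] obtains such bounds from the Markov chain of a single agent. He replaces the concentrations in its transition rates by free inputs from a tube, and enlarges the tube until it contains the probabilities that it produces.

The free inputs can jump from one side of the tube to the other, which no concentration can do. The method is therefore conservative, and [1] does not quantify the loss. However, the concentration that an agent *sees* can jump, because the agent can change whom it meets. The case study of [1] is in fact a model with several classes of agents. This suggests a question: *are the additional trajectories admitted by decoupling the real trajectories of a population that is not well mixed?*

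*Contributions.* We show that they all are, up to closure. Our results concern mass-action networks with one parameter interval per reaction. Mixing may depend on time and on the reaction, and the bounds refer to individual classes, which may be small.

- The two-sided decoupling is sound and complete for all multi-class refinements of a model (Theorem 1). With $N$ classes the gap is $O(N^{-2})$, and this rate is optimal (Theorem 2).
- For $n$ states, fixed reaction order and fixed rate-scaled horizon, accuracy $\xi$ costs $O(n\xi^{-1/2})$ ODE solutions and no fixed point iteration (Theorem 3). Prescribing the number of classes makes approximation to inverse polynomial accuracy NP-hard (Theorem 4).
- On a fixed horizon, the original symmetric bound of [1] is exact for refinements to first order in the uncertainty (Theorem 5).
- In the SIRS model with slow waning, arbitrarily small uncertainty can take a class from the endemic equilibrium to a prevalence of order one. We compute the limiting value (Theorem 6).

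*Related work.* Differential inequalities [2] and set propagation [3] give outer bounds for a given nonlinear system. Hamilton–Jacobi methods [4] are exact, but their grids grow exponentially with the dimension. Bortolussi and Gast [5] study uncertain fluid models using Pontryagin's necessary conditions. Our soundness argument is a form of assume–guarantee reasoning [6], which generally gives sufficient conditions only. Sets whose evolution depends on the set itself are studied by Aubin [7]. Bizzotto, Ball and Britton [8] bound the reproduction number and final size of an epidemic when only the row or column sums of a static next-generation matrix are known. We know of no earlier exact description of the transient behaviour of mass-action networks under unknown mixing.

The closest precedent is in linear robust control. There, conservative small-gain tests become exact once perturbations may vary in time [9], [10]. Theorem 1 is a result of this kind for nonlinear reachability. Its quadratic rate uses an idea familiar from the approximation of convex functions by tangents [11].

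*Paper outline.* Section II explains the idea on an example, and Section III defines refinements and tubes. Section IV contains the general results. Section V treats the SIRS model, Section VI discusses limitations, and Section VII concludes.

*Notation.* The state set $\mathcal S$ has $n$ elements, $\Delta$ is its probability simplex, and $\mathbf 1_A$ is the unit vector of state $A$. Inequalities between vectors or functions are pointwise.

## II. The Idea in a Nutshell

Consider an SIRS epidemic in $N$ classes of masses $m_\nu$. The proportions within class $\nu$ satisfy $S^\nu+I^\nu+R^\nu=1$ and

$$
\dot S^\nu=-\lambda^\nu S^\nu+\omega R^\nu,\qquad
\dot I^\nu=\lambda^\nu S^\nu-I^\nu,\qquad
\lambda^\nu=\frac1{m_\nu}\sum_\mu c(\nu,\mu;t)\,I^\mu .
\tag{1}
$$

We know neither $N$, nor the masses, nor the contact matrix $c$. We know only that the $\nu$-th row sum and the $\nu$-th column sum of $c$, divided by $m_\nu$, lie in $[\beta-\delta,\beta+\delta]$.

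***Problem.*** Find the infimum $\ell_I(t)$ and the supremum $h_I(t)$ of $I^\nu(t)$ over all such models.

***First step: one chain covers all classes.*** The force of infection $\lambda^\nu$ lies between $(\beta-\delta)\ell_I$ and $(\beta+\delta)h_I$. Each class therefore follows a three-state Markov chain with one rate in this interval. This is the decoupled chain of [1], with separate lower and upper bounds.

***Second step: classes realize every input.*** Suppose that at every time one class is near $h_I$ and another is near $\ell_I$. A much smaller class can divide its contacts between these two and so experience any force in the interval, while hardly affecting them. In general no single class stays near $h_I$. We therefore prepare one class for each point of a time grid, using only classes prepared for earlier points. Each touches the boundary tangentially, which makes the error quadratic in the mesh.

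## III. Technical Preliminaries

**Definition 1.** A *mass-action agent network* has finitely many reactions $j$. Reaction $j$ has a nonempty set $R_j$ of at most $d$ *slots*, and Lipschitz parameter bounds $0\le\kappa_j^-\le\kappa_j^+$ on $[0,T]$. The sets $R_j$ are disjoint. A slot $e$ carries an atomic transition $A_e\to B_e$, where $A_e=B_e$ is allowed. Initial states lie in a nonempty compact convex set $X\subseteq\Delta$.

For $e\in R_j$ we write $\kappa_e^\pm=\kappa_j^\pm$ and $P_e=R_j\setminus\{e\}$. We fix $\Lambda>0$ such that, for every state $A$,

$$
\sum_{e:A_e=A}\max_t\kappa_e^+(t)\le\Lambda,\qquad
\sum_{e:A_e=A}\max\{\operatorname{Lip}\kappa_e^-,\operatorname{Lip}\kappa_e^+\}\le\Lambda^2 .
$$

The *rate-scaled horizon* is $\Lambda T$. Measurable rates $0\le q_e\le\kappa_e^+$ define the Kolmogorov equations

$$
\dot\pi=\sum_e q_e(t)\,\pi_{A_e}\,(\mathbf 1_{B_e}-\mathbf 1_{A_e}),\qquad \pi(0)\in X .
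\tag{2}
$$

**Definition 2.** An *$N$-class refinement* consists of masses $m_\nu>0$ with sum one, initial states $V^\nu(0)\in X$, and measurable intensities $c_j(\sigma;t)\ge0$, one for each assignment $\sigma:R_j\to\{1,\dots,N\}$ of classes to slots. For all $e\in R_j$ and all $\nu$ we require

$$
\kappa_j^-\le\kappa_e^\nu:=\frac1{m_\nu}\sum_{\sigma:\sigma(e)=\nu}c_j(\sigma;\cdot)\le\kappa_j^+ .
\tag{3}
$$

The trajectory $V^\nu$ of class $\nu$ solves (2) with the rates

$$
q_e^\nu=\frac1{m_\nu}\sum_{\sigma:\sigma(e)=\nu}c_j(\sigma;\cdot)\prod_{f\in P_e}V^{\sigma(f)}_{A_f}.
\tag{4}
$$

This polynomial ODE system leaves $\Delta^N$ invariant, so it has a unique solution on $[0,T]$. It is itself a mass-action system in the concentrations $m_\nu V^\nu$. In particular, every contact is counted for all of its participants. The case $N=1$ is the uncertain fluid model of [1], with total mass one.

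**Example.** The infection $S+I\to I+I$ has the slots $S\to I$ and $I\to I$. For these slots, (3) gives the row and column constraints on (1).

In the lemmas below and in the proofs of Theorems 1 and 3, we rescale time so that $\Lambda=1$. Solutions of (2) then satisfy $|\dot\pi_A|\le1$ and $\|\dot\pi\|_1\le2$. We put

$$
K=d(1+T),\qquad K_1=d+2,\qquad K_2=2+K_1T .
$$

**Lemma 1.** *If $\pi,\pi'$ solve (2) with rates $q,q'$ and the same initial state, then*

$$
\|\pi(t)-\pi'(t)\|_\infty\le\tfrac12\|\pi(t)-\pi'(t)\|_1\le(1+T)\max_A\sum_{e:A_e=A}\int_0^t|q_e-q_e'| .
$$

*Proof.* The first inequality holds for any two probability vectors. Markov propagators do not increase the $1$-norm. Variation of constants therefore bounds $\frac12\|\pi(t)-\pi'(t)\|_1$ by $\int_0^t\sum_e|q_e-q'_e|\pi_{A_e}$. Moreover, $\max_s\pi_A(s)$ is at most $\pi_A(0)$ plus the total inflow into $A$. Hence $\sum_A\max_s\pi_A(s)\le1+T$. ∎

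**Definition 3.** A *tube* is a pair $z=(z^-,z^+)$ of measurable functions $[0,T]\to[0,1]^{\mathcal S}$ with $z^-\le z^+$. Tubes are ordered by inclusion. Put

$$
q_e^\pm[z]=\kappa_e^\pm\prod_{f\in P_e}z^\pm_{A_f}.
$$

Let $\Pi(z)$ be the set of solutions of (2) with $q_e^-[z]\le q_e\le q_e^+[z]$ for all $e$. The tube $\Phi(z)$ consists of the minima and maxima of $\pi_A(t)$ over $\Pi(z)$.

The set $\Pi(z)$ is convex and compact in the uniform norm. Indeed, in terms of the fluxes $\phi_e=q_e\pi_{A_e}$, the trajectory is a compact linear function of $(\pi(0),\phi)\in\mathbb R^n\times L^2$. The constraints $\pi(0)\in X$ and $q_e^-[z]\pi_{A_e}\le\phi_e\le q_e^+[z]\pi_{A_e}$ define a bounded closed convex set.

The rates of any $\pi\in\Pi(z)$ can be written as

$$
q_e=w_e\,q_e^+[z]+(1-w_e)\,q_e^-[z]
\tag{5}
$$

with measurable *weights* $w_e(t)\in[0,1]$. We measure distances by

$$
D_t(y,z)=\max_{A,\pm}\int_0^t|y_A^\pm-z_A^\pm| .
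$$

**Lemma 2.** *Let $y,z$ be tubes. For every $\pi\in\Pi(z)$ there is $\pi'\in\Pi(y)$ with*

$$
\tfrac12\|\pi(t)-\pi'(t)\|_1\le K D_t(y,z)\quad\text{for all }t.
\tag{6}
$$

*The map $\Phi$ has a unique fixed point $z^*$. Moreover, $z\subseteq\Phi(z)$ implies $z\subseteq z^*$, and $\Phi(z)\subseteq z$ implies $z^*\subseteq z$.*

*Proof.* Give $\pi'$ the initial state and the weights of $\pi$. A product of numbers in $[0,1]$ changes by at most the sum of the changes of its factors, so Lemma 1 gives (6). Consequently

$$
\|\Phi(y)(t)-\Phi(z)(t)\|_\infty\le KD_t(y,z).
\tag{7}
$$

Thus $\Phi^k$ has Lipschitz constant at most $(KT)^k/k!$ in the uniform norm, and all orbits converge to a unique fixed point. The last two claims follow because $\Phi$ preserves inclusion. ∎

We write $z^*=(\ell,h)$ and $\Pi^*=\Pi(z^*)$. Each $\ell_A$ and $h_A$ is an envelope of $1$-Lipschitz functions and hence is $1$-Lipschitz.

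## IV. Exactness of the Decoupling

Below, $C$ denotes computable constants that depend only on $d$ and $\Lambda T$.

**Theorem 1.** *For every mass-action agent network the following hold.*

1. *Every class trajectory of every refinement belongs to $\Pi^*$.*
2. *For every $\pi\in\Pi^*$ and every integer $M\ge1$, some refinement with $2nM+2$ classes has a class $\nu$ with*
$$
\max_{0\le t\le T}\|V^\nu(t)-\pi(t)\|_1\le C M^{-2}.
$$

*Hence the closure of the set of class trajectories is the convex set $\Pi^*$. In particular, $\ell_A(t)$ and $h_A(t)$ are the infimum and supremum of $V_A^\nu(t)$ over all refinements.*

We prove the theorem in Section IV-B, after studying the boundary of $z^*$.

### A. Trajectories Tangent to the Tube

Fix $M$ and put $\tau=T/M$ and $t_k=k\tau$. For a function $H$ let $\nabla_sH(t)=H(t+s)-2H(t)+H(t-s)$.

**Lemma 3.** *For each state $A$, the functions $H_A^+=h_A+K_1t^2/2$ and $H_A^-=-\ell_A+K_1t^2/2$ are convex, and*

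$$
\sum_{k=1}^{M-1}\nabla_\tau H_A^\pm(t_k)\le K_2\tau .
\tag{8}
$$

*There are $\pi^{k,A,+}\in\Pi^*$, for $0\le k<M$, with $\pi_A^{k,A,+}(t_k)=h_A(t_k)$ and*

$$
\sum_{k=1}^{M-1}\int_{t_k}^{t_{k+1}}\big|h_A-\pi_A^{k,A,+}\big|\le K_2\tau^2 .
\tag{9}
$$

*Likewise there are $\pi^{k,A,-}\in\Pi^*$ with the same properties for $\ell_A$.*

*Proof.* We treat $h_A$; the other case is symmetric. Define the *greedy rates* by $\bar q_e=q_e^+[z^*]$ if $B_e=A\ne A_e$, and $\bar q_e=q_e^-[z^*]$ otherwise. For each state, the Lipschitz constants of the greedy rates of the slots starting there sum to at most $1+(d-1)=d$.

Fix $t$ and choose $\pi\in\Pi^*$ with $\pi_A(t)=h_A(t)$ that uses the greedy rates after time $t$. Define, on all of $[0,T]$,

$$
g=\sum_e\bar q_e\,\pi_{A_e}\,(\mathbf 1_{B_e}-\mathbf 1_{A_e})_A .
$$

Almost everywhere we have $\dot\pi_A\le g$, with equality after $t$. Also $|\dot g|\le d+\|\dot\pi\|_1\le K_1$. For $0\le s\le\min\{t,T-t\}$ it follows that

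$$
\pi_A(t+s)-\pi_A(t)=\int_{t-s}^t g(u+s)\,du\ \ge\ \pi_A(t)-\pi_A(t-s)-K_1s^2 .
$$

Since $\pi_A\le h_A$ with equality at $t$, we obtain

$$
0\le h_A(t+s)-\pi_A(t+s)\le\nabla_sH_A^+(t).
\tag{10}
$$

Thus the continuous function $H_A^+$ is midpoint convex, and hence convex. The sum in (8) telescopes. The contribution of $h_A$ is at most $2\tau$, and that of the quadratic term is at most $K_1T\tau$.

Let $\pi^{k,A,+}$ be the above trajectory for $t=t_k$. By convexity, $\nabla_sH_A^+(t_k)\le\nabla_\tau H_A^+(t_k)$ for $0\le s\le\tau$ and $1\le k<M$. So (8) and (10) give (9). ∎

### B. Proof of Theorem 1

*Part 1.* Given a refinement, let $z_A^-=\min_\nu V_A^\nu$ and $z_A^+=\max_\nu V_A^\nu$. By (3) and (4), each $V^\nu$ lies in $\Pi(z)$. Hence $z\subseteq\Phi(z)$, and Lemma 2 gives $z\subseteq z^*$. Therefore $V^\nu\in\Pi^*$.

*Part 2: classes.* We use three kinds of classes:

- a *reservoir* at level $-1$;
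- $2n$ *probes* $(k,A,\pm)$ at each level $k=0,\dots,M-1$;
- a *target* at level $M$.

Each class $\nu$ other than the reservoir has an intended trajectory $\pi^\nu\in\Pi^*$, with weights $w_e^\nu$ as in (5). For a probe it is given by Lemma 3, and for the target it is $\pi$. We set $V^\nu(0)=\pi^\nu(0)$. The reservoir starts anywhere in $X$.

Let $\theta=\min\{1/(2d),\tau^2/T\}$. Choose the masses so that, for each class $\nu$, all classes of higher level together have mass at most $\theta m_\nu$. This is done from the top level down, followed by normalization.

*Part 2: contacts.* At a time $t\in[t_i,t_{i+1})$, the *$(A,\pm)$-partner* of a class of level $k\ge1$ is the probe $(\min\{i,k-1\},A,\pm)$. For a class of level $0$, all partners are the reservoir. Partners therefore always have lower level.

We build the intensities by processing the levels from $M$ down to $0$. Consider a class $\nu$ and a slot $e\in R_j$. Let $\sigma^\pm$ assign $\nu$ to $e$, and the $(A_f,\pm)$-partner of $\nu$ to each $f\in P_e$. Put

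$$
r^+=w_e^\nu\kappa_j^+,\qquad r^-=(1-w_e^\nu)\kappa_j^-,\qquad r=r^++r^-\in[\kappa_j^-,\kappa_j^+].
$$

Let $L$ be the contribution to $\kappa_e^\nu$ of the contacts already created by higher levels. Each class creates intensity at most $d\kappa_j^+$ per unit of its mass, so

$$
L\le d\theta\kappa_j^+\le\kappa_j^+.
$$

Add $m_\nu s r^\pm$ to $c_j(\sigma^\pm;t)$, where $s=\max\{0,1-L/r\}$, and $s=0$ if $r=0$. No other contacts place $\nu$ in slot $e$. Hence $\kappa_e^\nu=L+sr=\max\{L,r\}$, which satisfies (3).

It remains to treat the reservoir, whose mass we call $m$. Let $\hat\kappa_j=(\kappa_j^-+\kappa_j^+)/2$. The total intensity of reaction $j$ so far is at most $d\kappa_j^+(1-m)\le\hat\kappa_j$. Raise this total to $\hat\kappa_j$ using the assignment that puts the reservoir in every slot. Then $\sum_\nu m_\nu\kappa_e^\nu=\hat\kappa_j$ for every $e\in R_j$. The rate of the reservoir therefore differs from $\hat\kappa_j$ by at most

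$$
\frac{1-m}{m}\cdot\frac{\kappa_j^+-\kappa_j^-}{2}\le\frac{\kappa_j^+-\kappa_j^-}{2}.
$$

Thus (3) holds for all classes, even when $\kappa_j^-=\kappa_j^+$.

*Part 2: errors.* Let $\nu$ have level $k\ge1$, and let $y_A^\pm(t)$ be the $A$-coordinate of its current $(A,\pm)$-partner. The formulas for $q^\pm[y]$ and $D_t$ make sense even if $y^-\le y^+$ fails.

The factor $s$ removes intensity at most $L$, and the higher levels add intensity $L$. So $q_e^\nu$ differs from $w_e^\nu q_e^+[y]+(1-w_e^\nu)q_e^-[y]$ by at most $L$. As in the proof of (6),

$$
\tfrac12\|V^\nu(t)-\pi^\nu(t)\|_1\le K\big(D_t(y,z^*)+\theta T\big).
\tag{11}
$$

For $1\le k\le M$, let $\epsilon_k$ be the maximum of the left side over the classes of level $k$ and over $t\le\min\{t_{k+1},T\}$. Put $\epsilon_0=0$. The error $|y_A^+-h_A|$ has the following bounds.

- On $[0,t_1)$ it is at most $2\tau$, because the partner starts at $h_A(0)$.
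- On $[t_i,t_{i+1})$ with $1\le i<k$ it is at most $\epsilon_i+|h_A-\pi_A^{i,A,+}|$.
- On $[t_k,t_{k+1})$, if $k<M$, it is at most $\epsilon_{k-1}+4\tau$. Indeed, at time $t_{k-1}$ the partner was within $\epsilon_{k-1}$ of $h_A$.

The corresponding bounds hold for $|y_A^--\ell_A|$. By (9) and (11),

$$
\epsilon_k\le K(K_2+7)\tau^2+2K\tau\sum_{i<k}\epsilon_i .
$$

The discrete Gronwall inequality gives $\epsilon_M\le K(K_2+7)e^{2KT}T^2M^{-2}$. ∎

**Remark.** The masses can be chosen rational. Splitting classes into identical parts, with proportional intensities, changes no trajectory. The closure statement therefore also holds when all classes must have equal mass, although more classes are then used.

### C. Optimality of the Rate

**Theorem 2.** *There is a network with five states, $d=2$, $T=2$ and a single initial point that has a state $U$ with the following property. Every class of every $N$-class refinement satisfies*

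$$
V_U^\nu(2)\ge\ell_U(2)+\frac1{3240N^2}.
$$

*Proof.* Take $S\to I$ with parameter in $[0,1]$, $I\to R$ with parameter $1$, and $U+I\to W+I$ with parameter $2$. The slots of the last reaction are $U\to W$ and $I\to I$. Start from $V_S=V_U=1/2$.

For any $\pi\in\Pi^*$, the functions $x=2\pi_S$ and $y=2\pi_I$ satisfy $\dot x=-ux$ and $\dot y=ux-y$ with $u(t)\in[0,1]$. Since

$$
\frac{d}{dt}\Big(\frac yx+\ln x\Big)=(u-1)\frac yx\le0,
$$

we have

$$
y\le-x\ln x\le e^{-1}-\tfrac12(x-e^{-1})^2 .
\tag{12}
$$

For $t\in[1,2]$, switching $u$ from $0$ to $1$ at time $t-1$ gives $y(t)=e^{-1}$. So $2h_I=e^{-1}$ on $[1,2]$, and

$$
\ell_U(2)=\tfrac12\exp\Big(-\int_0^22h_I\Big)\ge\tfrac12e^{-2/e}>\tfrac15 .
$$

Put $\epsilon=(18N)^{-2}$ and consider the times at which a given class has $y\ge e^{-1}-\epsilon$. By (12), at these times $x+y$ lies in an interval of length $2\sqrt{2\epsilon}+\epsilon\le3\sqrt\epsilon$. The function $x+y$ is nonincreasing, and at these times its derivative is $-y\le-1/3$. The times therefore have measure at most $9\sqrt\epsilon=1/(2N)$.

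Consequently, on a subset of $[1,2]$ of measure at least $1/2$, all classes have $y<2h_I-\epsilon$. In every class, the rate of $U\to W$ is at most the largest value of $y$ among the classes. Hence $V_U^\nu(2)\ge\ell_U(2)e^{\epsilon/2}\ge\ell_U(2)+\epsilon/10$. ∎

### D. Algorithm

For a tube $z$, a time $t$ and $v\in[-1,1]^{\mathcal S}$, let $p$ solve the backward equation

$$
-\dot p_A=\sum_{e:A_e=A}\ \max_{q_e^-[z]\le q\le q_e^+[z]}q\,(p_{B_e}-p_A),\qquad p(t)=v .
\tag{13}
$$

For $\pi\in\Pi(z)$, the derivative of $p\cdot\pi$ is nonpositive, and it vanishes for the maximizing rates. Therefore

$$
\max_{\pi\in\Pi(z)}v\cdot\pi(t)=\max_{x\in X}p(0)\cdot x .
$$

This is the classical Bellman equation [12], and the equation used in [1, Theorems 4 and 5]. It reads $z$ only before time $t$, which allows us to construct the tube in one pass.

**Algorithm 1.** For $k=0,\dots,M$:

1. Compute $x_k=\Phi(y)(t_k)$ to accuracy $M^{-2}$, using (13) with $v=\pm\mathbf 1_A$ and the part of $y$ already defined.
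2. If $k<M$, set $y(t_k+s)=x_k+(s/\tau)(x_k-x_{k-1})$ for $0\le s<\tau$, where $x_{-1}=x_0$. Clip the values to $[0,1]$, and exchange $y_A^-$ and $y_A^+$ wherever they are out of order.

The value $y(T)$ plays no role and may be taken to be $y(T-)$.

**Theorem 3.** *Algorithm 1 solves $2nM$ ODE systems of size $n$. Its grid values satisfy $\|x_k-z^*(t_k)\|_\infty\le CM^{-2}$. For any $t$ and any $v\in[-1,1]^{\mathcal S}$, one further solution of (13) gives the supremum of $v\cdot V^\nu(t)$ over all refinements, with error at most $CM^{-2}$.*

*Suppose that $d$ and $\Lambda T$ are fixed, the $\kappa_j^\pm$ are piecewise linear, $X$ is a polytope, and all data are rational. Then this supremum can be computed to accuracy $\xi$ in time polynomial in the input size and $1/\xi$.*

*Proof.* Let $\eta_k=\|x_k-z^*(t_k)\|_\infty$. If a convex function $H$ is extrapolated linearly from $t_{i-1}$ and $t_i$, the error on $[t_i,t_{i+1}]$ is at most $\nabla_\tau H(t_i)$. For $K_1t^2/2$ this is $K_1\tau^2$. Clipping and exchanging do not increase the larger of the two errors for a state. So for $i\ge1$, the errors of $y_A^\pm$ on $[t_i,t_{i+1})$ are at most

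$$
2\eta_i+\eta_{i-1}+\nabla_\tau H_A^+(t_i)+\nabla_\tau H_A^-(t_i)+K_1\tau^2 .
$$

On $[0,t_1)$ they are at most $\eta_0+\tau$. From (7) and (8) we get

$$
D_{t_k}(y,z^*)\le3K_2\tau^2+3\tau\sum_{i<k}\eta_i,\qquad \eta_k\le KD_{t_k}(y,z^*)+M^{-2}.
$$

Gronwall's inequality bounds all $\eta_k$ and $D_T(y,z^*)$ by $CM^{-2}$. The claim about $v$ follows from Theorem 1 and from (6), applied in both directions.

For the running time, the right side of (13) is $2$-Lipschitz in $p$ for the maximum norm, and $p$ stays in $[-1,1]^{\mathcal S}$. On each grid cell it is Lipschitz in time with constant $O(M)$. Euler's method with rounding therefore reaches accuracy $M^{-2}$ in polynomial time. Optimization over $X$ is a linear program. Finally take $M=\lceil\sqrt{C/\xi}\,\rceil$. ∎

Lemma 3 also gives formal bounds between grid points: $h_A$ exceeds its linear interpolant by at most $K_1\tau^2/8$, and symmetrically for $\ell_A$. For comparison, [1, Theorem 8] uses on the order of $n/\xi$ ODE systems in each step of a fixed point iteration.

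### E. Hardness for a Fixed Number of Classes

Theorem 3 depends on leaving the number of classes open.

**Theorem 4.** *Fix $N\ge1$. It is NP-hard to approximate the minimum of $V_W^\nu(T)$ over all $N$-class refinements, for a given state $W$, to inverse polynomial additive accuracy. This holds for inputs as in Theorem 3 with $d=2$, $\Lambda T=12$ and a single initial point.*

*Proof.* Take a graph with $r$ vertices and $g\ge1$ edges. The states are $Z_u$ and $Y_u$ for each vertex, $B_{uv}$ for each of the $r^2$ ordered pairs, $U_{uv}$ for each of the $2g$ oriented edges, and $W$. Initially each $Z_u$ has mass $1/(2r)$ and each $U_{uv}$ has mass $1/(4g)$.

Let $\chi_i$ be the symmetric tent function with support $[i-1,i]$ and integral one. The reactions are:

- $Z_u\to Y_u$, with parameter in $[0,\chi_1]$;
- $Y_u\to B_{uv}$ and $Z_v\to B_{uv}$, each with parameter $\chi_2/r$;
- $U_{uv}+B_{uv}\to W+B_{uv}$, with parameter $\chi_3$, where the agent in $B_{uv}$ keeps its state.

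We may take $T=3$ and $\Lambda=4$.

Put $\rho=1-e^{-1}$. At time $1$, class $\nu$ has $V^\nu_{Y_u}=\rho x_u^\nu/(2r)$, where the numbers $x_u^\nu\in[0,1]$ can be chosen freely. From time $2$ on,

$$
V^\nu_{B_{uv}}=\alpha_0+\alpha(x_u^\nu-x_v^\nu),\qquad \alpha_0=\frac{\rho}{2r^2},\quad \alpha=\frac{\rho^2}{2r^2}.
$$

Hence $V^1_{U_{uv}}(3)\le\frac1{4g}\exp(-\min_\nu V^\nu_{B_{uv}}(2))$. Equality can hold for all oriented edges at once. To see this, take equal masses, and let each reaction pair the classes by the transposition that exchanges class $1$ with a minimizing class. The required minimum is therefore $\frac12-\frac{e^{-\alpha_0}}{4g}\max_xF(x)$, where

$$
F(x)=\sum_{\text{edges }\{u,v\}}\Big(\max_\nu e^{\alpha(x_u^\nu-x_v^\nu)}+\max_\nu e^{\alpha(x_v^\nu-x_u^\nu)}\Big).
$$

Since $F$ is convex, we may assume $x_u^\nu\in\{0,1\}$. Label vertex $u$ by the set $\{\nu:x_u^\nu=1\}$.

If $N=1$, an edge contributes $2\cosh\alpha$ when its labels differ and $2$ otherwise. So $\max F$ determines the maximum cut.

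If $N\ge2$, an edge contributes $2e^\alpha$ when its labels are incomparable, and at most $e^\alpha+1$ otherwise. For $N=2$, replace each label $\emptyset$ or $\{1,2\}$ by an independent uniformly random singleton. Every affected edge then has expected contribution $e^\alpha+1$. Singleton labels are therefore optimal, and

$$
\max F=2g+2(e^\alpha-1)\operatorname{MaxCut}.
$$

For $N\ge3$, put $k=\binom N{\lfloor N/2\rfloor}\ge3$. All edges can have incomparable labels if and only if the graph is $k$-colourable, an observation from the theory of arc colourings [13]. In one direction, use the sets of size $\lfloor N/2\rfloor$ as colours. In the other, partition all subsets into $k$ chains by the theorems of Sperner and Dilworth, and colour each vertex by the chain containing its label.

In each case, the values of $\max F$ that must be distinguished differ by at least $\alpha^2$. An accuracy of order $r^{-6}$ for $V_W^\nu(T)$ thus solves maximum cut or $k$-colourability. Both problems are NP-hard [14]. ∎

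### F. The Symmetric Bound

We now return to the algorithm of [1]. Let $n\ge2$ and let $X$ be a single positive point. Let $\kappa_j^\pm=\hat\kappa_j\pm\delta_j$ with constants $0\le\delta_j<\min_t\hat\kappa_j(t)$, and put $\delta=\max_j\delta_j$. Write $V^0$ and $q^0$ for the nominal trajectory and rates, and let $z_\varepsilon=(V^0-\varepsilon,V^0+\varepsilon)$.

The envelope and coarsening steps of [1] expand the rates into monomials in the uncertainties and bound each monomial separately. All coefficients are nonnegative, so the result is (2) with

$$
2q_e^0-q_e^+[z_\varepsilon]\le q_e\le q_e^+[z_\varepsilon].
\tag{14}
$$

The map $\Psi$ of [1, Theorem 7] sends $\varepsilon$ to the maximal deviation $|\pi_A(t)-V_A^0(t)|$ under (14).

**Theorem 5.** *In this setting, if $0\le\varepsilon<V^0$ and $\Psi(\varepsilon)\le\varepsilon$, then $|V^\nu-V^0|\le\varepsilon$ for every class of every refinement. For a fixed nominal model and horizon and all small $\delta$, the map $\Psi$ has a least fixed point $\varepsilon^*$. Uniformly on $[0,T]$,*

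$$
V^0+\varepsilon^*=h+O(\delta^2),\qquad V^0-\varepsilon^*=\ell+O(\delta^2).
$$

*Proof.* The quantity $q_e^+[z_\varepsilon]+q_e^-[z_\varepsilon]-2q_e^0$ is twice the sum of the terms of positive even degree in $(\delta_j,\varepsilon)$. It is thus nonnegative and $O((\delta+\|\varepsilon\|_\infty)^2)$. In particular, the interval (14) contains $[q_e^-[z_\varepsilon],q_e^+[z_\varepsilon]]$.

If $\Psi(\varepsilon)\le\varepsilon$, the tube $z$ obtained by clipping $z_\varepsilon$ at $1$ therefore satisfies $\Phi(z)\subseteq z$. Lemma 2 and Theorem 1 give the first claim.

We have $0<V^0<1$ on $[0,T]$. So for small $\delta$ and $\varepsilon$, the pair $z_\varepsilon$ is a tube and the interval (14) lies in $[0,\kappa_e^+]$. Lemma 1 then gives

$$
\|\Psi(\varepsilon)(t)\|_\infty\le C'\int_0^t(\delta+\|\varepsilon(s)\|_\infty)\,ds
$$

for a constant $C'$ depending on the model, together with an estimate for $\Psi$ of the form (7). For small $\delta$, the set of $\varepsilon\ge0$ with $\|\varepsilon(t)\|_\infty\le\delta(e^{C't}-1)$ is thus invariant. The iterates from $0$ converge to a fixed point $\varepsilon^*=O(\delta)$, which is least by monotonicity.

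The intervals (14) are symmetric about $q^0$. Let $\pi^\pm$ have admissible rates $q^0\pm u$. Then $u=O(\delta)$ and $\pi^+-\pi^-=O(\delta)$. The function $\pi^++\pi^--2V^0$ starts at zero and solves the nominal linear equation with a forcing that is bilinear in $u$ and $\pi^+-\pi^-$. It is therefore $O(\delta^2)$.

It follows that the largest upward and downward deviations both equal $\varepsilon^*+O(\delta^2)$. Replacing the lower ends of (14) by $q_e^-[z_{\varepsilon^*}]$ changes them by $O(\delta^2)$. Hence $\Phi(z_{\varepsilon^*})=z_{\varepsilon^*}+O(\delta^2)$. Now (7) and Gronwall's inequality give $z_{\varepsilon^*}=z^*+O(\delta^2)$. ∎

## V. Evaluation on the SIRS Model

Consider (1) with $\beta>1$, $\omega>0$ and $0<\delta<\beta$. All classes start at the endemic equilibrium

$$
S_{\rm eq}=\frac1\beta,\qquad I_{\rm eq}=\Big(1-\frac1\beta\Big)\frac{\omega}{1+\omega}.
$$

The single-class Jacobian in $(S,I)$ has trace $-\beta I_{\rm eq}-\omega<0$ and determinant $(1+\omega)\beta I_{\rm eq}>0$. For fixed $\omega$ and small $\delta$, a well-mixed population therefore stays within $O(\delta)$ of the equilibrium forever.

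Let $P(\omega,\delta)$ be the supremum of $I^\nu(t)$ over all times, refinements and classes. Define

$$
\Gamma(\lambda)=\sup_{t\ge0}\int_0^te^{-\lambda s}e^{-(t-s)}ds=\lambda^{\lambda/(1-\lambda)},
$$

with $\Gamma(0)=1$ and $\Gamma(1)=e^{-1}$. This function is continuous and decreases strictly from $1$ to $0$. Let $\lambda_\beta$ solve $\Gamma(\lambda_\beta)=1/\beta$.

**Theorem 6.** *Fix $\beta>1$. As $\omega$ and $\delta$ tend to zero through positive values, at any relative speed,*

$$
P(\omega,\delta)\longrightarrow\lambda_\beta/\beta .
$$

*Proof.* By uniqueness, the tubes for different horizons agree where both are defined. Theorem 1 gives $P=\sup_th_I(t)$.

*Lower bound.* A refinement can first be held at equilibrium for any length of time. So the intervals $[\ell_I(t),h_I(t)]$ increase with $t$. Put

$$
a=(\beta-\delta)\inf_t\ell_I(t),\qquad b=(\beta+\delta)P .
$$

Then $0\le a<\beta I_{\rm eq}<b\le2\beta$.

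Every trajectory of the linear SIRS chain that starts at equilibrium and has force $\lambda(t)\in[a,b]$ satisfies

$$
a\le\beta I(t)\le b .
\tag{15}
$$

To see this, write $\lambda=a+w(b-a)$. Consider the trajectory in $\Pi^*$ that waits at equilibrium until time $t_0$ and then uses the shifted weight $w$. As $t_0\to\infty$, its shifted force converges uniformly to $\lambda$. Thus $\inf\ell_I\le I(t)\le P$, which implies (15).

Under a constant force $\mu\ge0$, the chain converges to $S=1/(1+\zeta\mu)$ and $I=\mu S$, where $\zeta=1+1/\omega$. Start it there and change the force to a constant $\lambda$. Variation of constants gives

$$
I(t)=\frac{\mu+(\lambda-\mu)G_{\lambda,\omega}(t)}{1+\zeta\mu},\qquad
G_{\lambda,\omega}(t)=\int_0^t\big(p_{II}(s)-p_{SI}(s)\big)\,ds,
$$

where $p_{II}$ and $p_{SI}$ are transition probabilities under force $\lambda$. Apply (15) to a long period of force $a$ followed by force $b$, and also to the reverse order. In the limit we get, for all $t,t'\ge0$,

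$$
\beta\big(a+(b-a)G_{b,\omega}(t)\big)\le b(1+\zeta a),\qquad
\beta\big(b-(b-a)G_{a,\omega}(t')\big)\ge a(1+\zeta b).
$$

Subtracting cancels the terms $\zeta ab$. Division by $\beta(b-a)>0$ leaves

$$
G_{b,\omega}(t)+G_{a,\omega}(t')\le1+1/\beta .
\tag{16}
$$

For fixed $t$, the function $G_{\lambda,\omega}(t)$ is continuous in $(\lambda,\omega)$, and $G_{\lambda,0}(t)$ is the integral in the definition of $\Gamma$. Take a sequence $(\omega,\delta)\to(0,0)$ along which $b$ converges to some $b_0$. Then $a\to0$, and (16) yields

$$
G_{b_0,0}(t)\le1/\beta+e^{-t'}.
$$

Hence $\Gamma(b_0)\le1/\beta$, that is, $b_0\ge\lambda_\beta$. This proves $\liminf P\ge\lambda_\beta/\beta$.

*Upper bound.* Fix $b'>\lambda_\beta$. First let $\omega=0$ and start the linear chain in $S$, with force at most $b'$. Then $S(t)\ge S(s)e^{-b'(t-s)}$ for $s\le t$, so

$$
I(t)=\int_0^t-\dot S(s)\,e^{-(t-s)}ds\le\int_{S(t)}^1\Big(\frac{S(t)}x\Big)^{1/b'}dx .
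$$

The right side is the prevalence under constant force $b'$ at the moment when the susceptible proportion reaches $S(t)$. It is therefore at most $b'\Gamma(b')$.

Now let $\omega>0$ and start at equilibrium, again with force at most $b'$. Fix $t_0$ and consider the last $\min\{t,t_0\}$ units of time before $t$. A transition $R\to S$ occurs in this window with probability at most $\omega t_0$. The probability of being infected throughout the window is at most $\max\{I_{\rm eq},e^{-t_0}\}$. Thus

$$
I(t)\le b'\Gamma(b')+\max\{I_{\rm eq},e^{-t_0}\}+\omega t_0 .
$$

Since $\Gamma(b')<1/\beta$, we can choose $t_0$ so that this is at most $b'/(\beta+\delta)$ for all small $\omega$ and $\delta$. Take the tube with $z_I^+=\min\{1,b'/(\beta+\delta)\}$ and all other bounds trivial. It satisfies $\Phi(z)\subseteq z$ on every horizon. Lemma 2 gives $P\le b'/(\beta+\delta)$, and we let $b'\downarrow\lambda_\beta$. ∎

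For $\beta=2$ the limit is $1/4$, and for $\beta=4$ it is $1/2$, although $I_{\rm eq}\to0$ in both cases.

Since $P$ is nondecreasing in $\delta$, for small $\omega$ we have $P>2I_{\rm eq}$ for every $\delta\in(0,\beta)$. By Theorem 5, on a sufficiently long horizon there is then no $0\le\varepsilon<V^0$ with $\Psi(\varepsilon)\le\varepsilon$. So the method of [1] eventually yields no bound for this stable model, however small the positive uncertainty is. The obstruction consists of actual outbreaks in its refinements.

## VI. Discussion

Theorem 1 makes a bound obtained by decoupling stronger than it was known to be. It remains valid for every class structure satisfying (3), and for any convex compact set of initial states. Conversely, a trajectory of $\Pi^*$ that enters an open unsafe set yields a finite refinement that enters it too. Any method that gives tighter bounds must use information about the mixing that Definition 2 leaves open.

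The results have limits. They concern individual classes, and the target class of our construction is very small. The bounds hold for the population average by convexity, but we do not claim that they are attained by it. The construction uses time-varying mixing and a separate mixing pattern for each reaction. The second freedom is irrelevant for SIRS, which has only one contact reaction. Our constants are bounded by $\exp(O(d(1+\Lambda T)^2))$, so Theorem 3 does not give polynomial dependence on the horizon. Static mixing and kinetics other than mass action are not covered by the exactness statement.

## VII. Conclusion

For mass-action fluid models with one parameter interval per reaction, the two-sided decoupling describes exactly the closure of the class trajectories under unknown time-varying mixing. With $N$ classes the gap is at most of order $N^{-2}$, and no better rate holds in general. For bounded reaction order and rate-scaled horizon, the resulting bounds can be approximated in polynomial time, whereas fixing the number of classes makes this NP-hard.
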